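\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage{mathpazo}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}

\newcommand{\st}{\textrm{s.t.}}
\newcommand{\ip}{\textrm{(IP)}}
\newcommand{\ipz}{\textrm{(IP+}z\textrm{)}}
\newcommand{\iplog}{\textrm{(IP+log)}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\title{An exponential speedup from unary expansion in fixed-charge transportation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unary expansion of the fixed-charge transportation problem has the same LP bound as the standard formulation, yet Angulo and Van Vyve found that it is solved much faster. We prove that the advantage can be exponential, already on complete bipartite graphs with identical suppliers, three demand values, and fixed costs that are all equal or drawn independently at random. On such instances with $L$ nodes, one single-node inequality per node closes the gap of the unary formulation. Every branch-and-cut proof for the standard formulation or its logarithmic expansion has size $2^{L^{\Omega(1)}}$, even with general disjunctions, split cuts of any rank, and all inequalities from tree relaxations. We also bound the gap of the unary formulation for arbitrary capacities.
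\end{abstract}

\section{Introduction}

Consider suppliers $N:=\{1,\ldots,n\}$ and customers $M:=\{1,\ldots,m\}$, and let $L:=n+m$. Supplier $i$ holds $c_i$ units and customer $j$ requires $d_j$ units. We call these positive integers capacities and assume that $\sum_i c_i=\sum_j d_j$. Using arc $(i,j)$ costs $q_{ij}$, whatever the amount shipped. With $a_{ij}:=\min\{c_i,d_j\}$, the standard formulation of this fixed-charge transportation problem is
\begin{eqnarray}
\nonumber \ip&\min& q^\top y\\
\label{sup}&\st&\textstyle\sum_{j} x_{ij}= c_i\quad i\in N\\
\label{dem}&&\textstyle\sum_{i} x_{ij}= d_j \quad j\in M\\
\nonumber&&y_{ij}\leq x_{ij}\leq a_{ij}y_{ij},\quad y_{ij}\in\{0,1\} \quad i\in N,\ j\in M.
\end{eqnarray}
We write $\opt$ for its value. The unary expansion $\ipz$ adds binary variables $z_{ijl}$, $0\le l\le a_{ij}$, with
\begin{equation}\label{unary}
\sum_{l} l\,z_{ijl}=x_{ij},\qquad \sum_{l\geq 1} z_{ijl}\leq y_{ij},\qquad \sum_{l} z_{ijl}=1.
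\end{equation}
The logarithmic expansion $\iplog$ instead adds binary digits $\zeta_{ijr}$, $0\le r\le\log_2 a_{ij}$, with $x_{ij}=\sum_r 2^r\zeta_{ijr}$ and $\zeta_{ijr}\le y_{ij}$.

Angulo and Van Vyve \cite{AV} observed that $\ip$ and $\ipz$ have the same LP bound, but that CPLEX solves $\ipz$ up to a hundred times faster. They explained this by proving that single-node inequalities make $\ipz$ exact on trees. Their experiments, however, are on complete bipartite graphs with random fixed costs, and their theorem does not exclude that better cuts or better branching would make $\ip$ just as fast. We show that no choice of split cuts, tree inequalities and disjunctions can do so in general.

Owen and Mehrotra \cite{OM} argued against expanding integer variables. Later work showed that extended formulations, and expansions in particular, can yield stronger cuts \cite{BM,BDG} and studied their lift-and-project rank \cite{ACD}. The closest work is by Dash, G\"unl\"uk and Hildebrand \cite{DGH}. They prove that unary expansions have the strongest split closure among binarizations, and that branching on the new variables can give smaller trees. Related formulations based on flow patterns are used in the exact algorithms of \cite{RBM,MR}. In proof complexity, exponential lower bounds are known for Chv\'atal--Gomory cuts \cite{Pud}, split cuts \cite{Dash} and general branching \cite{GP}, and reasoning with products of variables can be exponentially faster than cutting planes \cite{GKRS}. These bounds concern 0/1 programs, where a unary expansion changes nothing. We know of no earlier superpolynomial separation of $\ip$ from $\ipz$.

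We use a generous model of branch-and-cut. All variables, including $x$, are treated as integer, and $\xi$ denotes the vector of all of them. A \emph{proof} is a rooted tree with the LP relaxation at its root. Each inner node does one of the following.
\begin{enumerate}
\item It branches on $f^\top\xi\le f_0$ or $f^\top\xi\ge f_0+1$, with $(f,f_0)$ integral and of any magnitude.
\item It adds a \emph{split cut}, that is, a rational inequality valid for the current LP on both sides of such a disjunction.
\item It adds a \emph{local cut}, that is, an inequality valid for $S_F$ for some set $F$ of at most $L^{5/4}$ arcs. Here $S_F$ is the set of integer solutions obtained when the constraints $x_{ij}\le a_{ij}y_{ij}$ and $\zeta_{ijr}\le y_{ij}$ are imposed only on $F$.
\end{enumerate}
Local cuts include all inequalities valid for a single-node, path or tree relaxation. The proof \emph{excludes} $\gamma$ if the LP at every leaf is infeasible or has value greater than $\gamma$. Its \emph{size} is its number of nodes.

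Our instances depend on one parameter $g\geq 8$, a power of two. Set
\[
\rho:=g+1,\qquad b:=2g\rho,\qquad c:=gb+\rho,\qquad t:=2g^7.
\]
Every supplier has capacity $c$. A customer is \emph{light}, \emph{plain} or \emph{heavy}, with demand $b-g$, $b$ or $b+g$, respectively. A set of nodes is \emph{balanced} if its supply equals its demand. The instance $G_g$ is the complete bipartite graph on $t$ copies of each of the following balanced sets, so that $L=\Theta(g^9)$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & suppliers & light & plain & heavy\\
\midrule
plain block & $2g$ & $0$ & $2g^2+1$ & $0$\\
light block & $g$ & $\rho$ & $g^2-g$ & $0$\\
heavy block & $g$ & $0$ & $g^2-g-1$ & $\rho$\\
\bottomrule
\end{tabular}
\end{center}

\begin{thm}\label{main}
Fix a probability distribution on the positive integers, with least value $q_0$, and draw the fixed costs of $G_g$ independently from it. With probability tending to $1$ as $g\to\infty$, we have $\opt=q_0(L-3t)$ and the following hold.
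\begin{enumerate}
\item[(i)] One single-node inequality per node raises the LP bound of $\ipz$ to $\opt$. Moreover, $\ipz$ has a proof of size $L^{O(1)}$ that uses only branching and excludes $\opt-1$.
\item[(ii)] Every proof for $\ip$ or $\iplog$ that excludes $\opt-2gq_0$ has size at least $2^{L^{1/30}}$.
\end{enumerate}
\end{thm}

The theorem covers unit costs, as well as the uniform costs on $\{200,\ldots,800\}$ used in \cite{AV}. The capacities are $O(L^{1/3})$, so all three formulations have size polynomial in $L$.

Section~\ref{complexity} proves the lower bound. The usual interpolation argument divides the variables between two parties, and so cannot distinguish a formulation from its expansion. We instead write each flow value as a sum of two parts, which the variables of $\ip$ respect and those of $\ipz$ do not. Section~\ref{formulations} gives the inequalities for $\ipz$, and shows that for unit costs and \emph{arbitrary} capacities at most $B$ they leave a gap below $2B$. Section~\ref{random} passes to random costs and completes the proof of Theorem~\ref{main}.

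\section{Complexity Results}\label{complexity}

\subsection{Branch-and-cut trees}

Let $X$ and $Y$ be nonempty finite sets, and let $r:=\lceil\log_2(|X|+|Y|)\rceil$. Following \cite{GGKS}, a \emph{triangle} is a set of the form $\{(R,W)\in X\times Y:\alpha(R)>\beta(W)\}$, where $\alpha$ and $\beta$ take values in a totally ordered set. Replacing values by their ranks, we may assume that they lie in $\{0,\ldots,2^r-1\}$. The complement of a triangle is a triangle.

A \emph{derivation} of a triangle $\Delta$ from a family $\cA$ of triangles is a sequence of triangles ending with $\Delta$, in which each term is contained in the union of two sets that are empty, members of $\cA$, or earlier terms. The next two propositions turn a branching tree into a derivation. They are a variant of the interpolation theorem of Gl\"aser and Pfetsch \cite{GP}, from which we take the idea of a binary search on the smaller subtree.

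\begin{prp}\label{deduction}
Let $\Delta$ be a triangle. If $X\times Y$ has a derivation of length $s$ from $\cA\cup\{\Delta\}$, then the complement of $\Delta$ has a derivation of length at most $3rs$ from $\cA$.
\end{prp}
\begin{proof}
Write the complement as $\{\alpha>\beta\}$, where $\alpha$ and $\beta$ have $r$ binary digits. Let $\alpha_{\le j}$ and $\beta_{\le j}$ be the numbers formed by their $j$ leading digits, and let $\Gamma_j:=\{\alpha_{\le j}>\beta_{\le j}\}$. Then $\emptyset=\Gamma_0\subseteq\cdots\subseteq\Gamma_r=\{\alpha>\beta\}$. It suffices to derive $\Gamma_j$ from $\cA\cup\{\Gamma_{j-1}\}$ in $3s$ steps.

For a triangle $\Theta=\{\alpha'>\beta'\}$, put $\Theta^*:=\Gamma_{j-1}\cup(\Gamma_j\cap\Theta)$. Let $\alpha''$ equal $\alpha'$ if the $j$th digit of $\alpha$ is $1$, and $-\infty$ otherwise. Let $\beta''$ equal $\beta'$ if the $j$th digit of $\beta$ is $0$, and $+\infty$ otherwise. Then $\Theta^*$ is the set where $(\alpha_{\le j-1},\alpha'')$ is lexicographically larger than $(\beta_{\le j-1},\beta'')$, so it is a triangle.

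The map $\Theta\mapsto\Theta^*$ preserves inclusions and unions. It sends $\Delta$ and $\emptyset$ to $\Gamma_{j-1}$, and $X\times Y$ to $\Gamma_j$. The given derivation uses at most $2s$ members $A\in\cA$, and each $A^*\subseteq\Gamma_{j-1}\cup A$ is derived in one step. Applying the map to the $s$ terms of the derivation then yields $\Gamma_j$.
\end{proof}

Suppose that we are given maps $\xi':X\to\mathbb{Z}^d$ and $\xi'':Y\to\mathbb{Z}^d$. The \emph{violation set} of a linear inequality consists of the pairs $(R,W)$ such that $\xi'(R)+\xi''(W)$ violates it. This set is a triangle.

\begin{prp}\label{interpolation}
Suppose that a system of inequalities in $d$ variables has a branching tree with $S$ leaves, all LP-infeasible. Then $X\times Y$ has a derivation from the violation sets of the system of length at most $(d+1)S^{\omega}$, where $\omega:=\log_2(3r+1)$.
\end{prp}
\begin{proof}
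We use induction on $S$. If $S=1$, a nonnegative combination of at most $d+1$ of the inequalities reads $0\le-1$. The violation sets of its partial sums form a derivation.

Otherwise, let the two subtrees of the root have $S_1\ge S_2$ leaves, and let $\Delta_1,\Delta_2$ be the violation sets of the corresponding branching inequalities. They are complementary because our points are integral. Induction on the second subtree and Proposition~\ref{deduction} give a derivation of $\Delta_1$. Induction on the first subtree extends it to $X\times Y$. The total length is at most
\[
(d+1)\bigl(S_1^\omega+(2^\omega-1)S_2^\omega\bigr)\le(d+1)(S_1+S_2)^\omega,
\]
since $(v+1)^\omega-v^\omega\geq 2^\omega-1$ for $v=S_1/S_2\ge1$.
\end{proof}

\subsection{Matchings and stars}\label{stars}

A matching with $2k$ arcs is not contained in a union of $k$ stars. We show that this fact has no short derivation, even when the stars are small and disjoint. Exponential lower bounds for monotone Boolean circuits that detect matchings are due to Cavalar et al.\ \cite{CGRSS}. Their negative inputs are dense graphs. We need forests, because every cycle in the support of a flow wastes a fixed charge.

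Fix a constant $\lambda\in(0,1]$. From now on $g$ is sufficiently large, and implicit constants may depend on $\lambda$. Set
\[
\nu:=g^7,\quad k:=2g\rho,\quad D:=g/2-1,\quad w:=\lfloor g^{0.32}\rfloor,\quad \varepsilon:=\exp(-g^{0.35}).
\]
Let $H$ be a bipartite graph with sides $U$ and $V$ of size $\nu$, arc set $E$, and minimum degree at least $\lambda\nu/2$. We define two random objects, and identify each outcome with its set of arcs when writing inclusions.
\begin{itemize}
\item $R$ consists of $2k$ independent uniform arcs of $E$.
\item $W$ consists of $k$ independent stars. Half of them have a uniform center in $U$, and half a uniform center in $V$. Each has $D$ leaves, drawn independently and uniformly among the neighbors of its center.
\end{itemize}
An outcome is \emph{proper} if no node is drawn twice. Two given draws coincide with probability $O(1/\nu)$, so $R$ and $W$ are proper with probability $1-O(k^2D^2/\nu)=1-O(1/g)$. With $\kappa:=|E|/(8k)=\Theta(g^{12})$, we have
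\begin{equation}\label{spread}
\Pr[T\subseteq R]\le(2k/|E|)^{|T|}=(4\kappa)^{-|T|}\qquad T\subseteq E.
\end{equation}

A \emph{sunflower} with core $T_0\subseteq E$ is a nonempty family of strict supersets of $T_0$ such that, with probability at most $\varepsilon$, $W$ contains $T_0$ but no member of the family. This adapts the quasi-sunflowers of Rossman \cite{Ros}, whose use of Janson's inequality we follow. The additional step is to show that a star behaves like $\Omega(D)$ independent arcs, which requires centers on both sides.

\begin{prp}\label{sunflower}
For $1\le\ell\le2w$, every family of more than $\kappa^\ell$ subsets of $E$ of size $\ell$ contains a sunflower.
\end{prp}
\begin{proof}
Let $h:=\lfloor k/(4w)\rfloor$. Among the stars of $W$, form $2w$ disjoint batches, each with $h$ stars centered on each side. Let $W_j$ be the set of arcs of batch $j$, and let $\sigma:=1-\exp(-hD/(8\nu^2))$. We first show that
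\begin{equation}\label{miss}
\Pr[W_j\cap F=\emptyset]\le(1-\sigma)^{|F|}+\exp(-h/(32D))\qquad F\subseteq E.
\end{equation}
Suppose that $|F|\le\nu^2/(2D^2)$. Call a node rich if its degree in $F$ exceeds $\nu/D$. Each side has at most $D|F|/\nu$ rich nodes, so at most $(D|F|/\nu)^2\le|F|/2$ arcs of $F$ have two rich ends. Hence, on one of the two sides, the degrees in $F$ of the nodes that are not rich add up to at least $|F|/4$. A star centered at such a node $v$ meets $F$ with probability at least
\[
1-(1-\deg_F(v)/\nu)^D\ge D\deg_F(v)/(2\nu).
\]
A star with a uniform center on that side therefore meets $F$ with probability at least $D|F|/(8\nu^2)$, and the batch misses $F$ with probability at most $(1-\sigma)^{|F|}$. For larger $F$, apply this bound to a subset of size $\lfloor\nu^2/(2D^2)\rfloor\ge\nu^2/(4D^2)$. This proves (\ref{miss}).

Now let $T_0$ be an inclusionwise maximal set contained in more than $\kappa^{\ell-|T_0|}$ members of the family, and let $\cT$ consist of these members. Then $p:=\ell-|T_0|\ge1$. By maximality, a set $A$ disjoint from $T_0$ lies in at most $\kappa^{-|A|}|\cT|$ members of $\cT$. For $T\in\cT$, list $T\setminus T_0$ as $e_1(T),\ldots,e_p(T)$. Say that a sequence of arc sets $(A_1,\ldots,A_p)$ \emph{fails} if no $T\in\cT$ satisfies $e_j(T)\in A_j$ for all $j$. It suffices to show that $(W_1,\ldots,W_p)$ fails with probability at most $\varepsilon$.

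Let $E_1,\ldots,E_p$ be independent sets, each containing every arc independently with probability $\sigma$. When all sets of a sequence but the $j$th are fixed, failure means that the $j$th misses a fixed set $F$. Replacing $W_j$ by $E_j$ one index at a time and using (\ref{miss}), we get
\[
\Pr[(W_1,\ldots,W_p)\textrm{ fails}]\le\Pr[(E_1,\ldots,E_p)\textrm{ fails}]+2w\exp(-h/(32D)).
\]
Consider the events $\{e_j(T)\in E_j\textrm{ for all }j\}$, $T\in\cT$. By Janson's inequality \cite[Theorem 2.14]{JLR}, the probability that none occurs is at most $\exp(-\mu^2/(2\Lambda))$. Here $\mu=|\cT|\sigma^p$ is the sum of their probabilities, and $\Lambda$ is the sum of the joint probabilities over all ordered pairs $(T,T')$, equal or not, with $e_j(T)=e_j(T')$ for some $j$. Since $\kappa\sigma=\Theta(g/w)$, we have $\kappa\sigma\ge p$ and
\[
\Lambda\le\mu^2\sum_{j=1}^p\binom pj(\kappa\sigma)^{-j}\le\frac{2p\mu^2}{\kappa\sigma}.
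\]
The total failure probability is thus at most $\exp(-\Omega(g/w^2))+2w\exp(-\Omega(g/w))\le\varepsilon$.
\end{proof}

The next proof uses the approximation method of Razborov \cite{Raz}, with the treatment of thresholds introduced by Pudl\'ak \cite{Pud}.

\begin{prp}\label{long}
Let $X$ and $Y$ be sets of outcomes of $R$ and $W$, each of probability at least $1/2$. Let $\cA$ be a family of triangles, each contained in $\{(R,W):R\cap F\not\subseteq W\}$ for some $F\subseteq E$ with $|F|\le\kappa$. Then every derivation of $X\times Y$ from $\cA$ has length greater than $2^w$.
\end{prp}
\begin{proof}
Suppose that there is a derivation of length at most $2^w$. Starting from $X'=X$ and $Y'=Y$, we gradually delete outcomes. Call a triangle $\Delta$ \emph{settled} if every $R\in X'$ has a subset $T$ of size at most $w$ that lies in no $W\in Y'$ with $(R,W)\in\Delta$. The empty triangle is settled, and deletions preserve this property. We settle each triangle of the derivation in turn.

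To settle a member of $\cA$ with set $F$, delete the outcomes $R$ with $|R\cap F|>w$, and take $T=R\cap F$ for the others. By (\ref{spread}), the deleted probability is at most $4^{-w}$.

Now let $\Delta=\{\alpha>\beta\}$ be contained in the union of two settled triangles. Call $T\subseteq E$ small if $|T|\le2w$. For small $T$, let
\[
\tau_0(T):=\min\{\beta(W):W\in Y',\ T\subseteq W\},
\]
with $\min\emptyset=+\infty$. Every $R\in X'$ has a small subset $T$ with $\tau_0(T)\ge\alpha(R)$, namely the union of its subsets for the two settled triangles.

We define $\tau$ on small sets in order of decreasing size. Let $\tau(T_0)$ be the maximum of $\tau_0(T_0)$ and of the values $\min_{T\in\cT}\tau(T)$, over all sunflowers $\cT$ of small sets with core $T_0$. If $\tau(T_0)>\tau_0(T_0)$, choose one sunflower attaining the maximum, and delete from $Y'$ the outcomes that contain $T_0$ but none of its members. There are at most $(\nu^2+1)^{2w}$ small sets, so the deleted probability is at most $(\nu^2+1)^{2w}\varepsilon$. By downward induction on $|T|$, we now have
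\begin{equation}\label{tau}
\beta(W)\ge\tau(T)\qquad\textrm{for all $W\in Y'$ and all small $T\subseteq W$.}
\end{equation}

Call a small set $T$ \emph{critical} if $\tau(T)>\tau(T_0)$ for all $T_0\subsetneq T$. By the definition of $\tau$, no sunflower consists of critical sets. By Proposition~\ref{sunflower}, there are at most $\kappa^\ell$ critical sets of size $\ell\geq1$, and (\ref{spread}) gives
\begin{equation}\label{critical}
\Pr[R\textrm{ contains a critical set of size }\ell]\le4^{-\ell}.
\end{equation}
Delete from $X'$ the outcomes that contain a critical set of size greater than $w$. They have probability at most $4^{-w}$. For each remaining $R$, take a minimal small $T\subseteq R$ with $\tau(T)\ge\alpha(R)$. This set is critical, so $|T|\le w$. By (\ref{tau}), it lies in no $W\in Y'$ with $\beta(W)<\alpha(R)$. Thus $\Delta$ is settled.

Over the whole derivation we delete probability at most $3\cdot2^w4^{-w}=o(1)$ from $X$, and at most $2^w(\nu^2+1)^{2w}\varepsilon=o(1)$ from $Y$. Represent the last triangle $X\times Y$ by $\alpha=1$ and $\beta=0$. Since $Y'\neq\emptyset$, (\ref{tau}) gives $\tau(\emptyset)\le0$, so every $R\in X'$ contains a nonempty critical set. By (\ref{critical}), $X'$ has probability at most $\sum_{\ell\ge1}4^{-\ell}=1/3$. This contradicts the lower bound $1/2-o(1)$.
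\end{proof}

\subsection{Transportation instances}

We now find matchings and stars inside $G_g$. Two facts are used repeatedly. First, a balanced set of $s$ nodes has an integral flow on at most $s-1$ arcs, namely any basic solution of its transportation problem. Second, the table of blocks gives the following \emph{exchange}: replacing $2\rho$ plain customers of a plain block by $\rho$ light and $\rho$ heavy ones produces one light block and one heavy block. Thus $\rho$ spare pairs of a light and a heavy customer save one arc. In our construction, each arc of a matching releases one such pair and each star consumes one.

Fix a set $U$ of $\nu$ suppliers and a set $V$ of $\nu$ plain customers, and call these nodes \emph{hubs}. Give each hub its own \emph{kit} of other nodes. The kit of a hub in $U$ is one heavy customer. The kit of a hub in $V$ is one supplier, one light customer and $g-1$ plain customers. Let $Z$ consist of all kits and of $4g$ plain blocks, disjoint from the kits and the hubs. This is possible because a hub and its kit fit in one heavy or light block, and $t=2\nu$.

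\begin{prp}\label{flows}
There are nonnegative integral flows $x'(R)$ and $x''(W)$, defined for the proper outcomes of $R$ and $W$ respectively, with the following properties.
\begin{enumerate}
\item[(a)] $x'(R)+x''(W)$ satisfies (\ref{sup}) and (\ref{dem}) for all $R$ and $W$.
\item[(b)] $x'(R)$ equals $g$ on $R$. It is positive on at most $|Z|-8g$ other arcs, each of which has an end in $Z$.
\item[(c)] $x''(W)$ equals $1$ or $2g^2-g-2$ on each arc of $W$. It vanishes on the rest of $U\times V$ and on the arcs with an end in $Z$. It is positive on at most $L-|Z|-3t+6g$ arcs.
\end{enumerate}
\end{prp}
\begin{proof}
\emph{The flow $x'(R)$.} Send $g$ units along each arc of $R$. Each hub in $U$ fully serves one customer of $Z$, which is plain if $R$ covers the hub and heavy otherwise. To each hub in $V$ we assign one supplier of $Z$. If $R$ covers the hub, this supplier serves $g$ plain customers of $Z$ and sends its remaining $\rho$ units to the hub. Otherwise it serves one light and $g-1$ plain customers of $Z$, and sends $\rho+g$ units to the hub.

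The unused nodes of $Z$ are $4g$ plain blocks in which $4k$ plain customers have been replaced by $2k$ light and $2k$ heavy ones. As $2k=4g\rho$, the exchange splits them into $8g$ blocks, and we take a basic solution in each. Every other node of $Z$ accounts for one arc, so (b) holds. Whatever $R$ is, this flow saturates $Z$, takes $b+g$ units from each hub in $U$, and delivers $\rho+g$ units to each hub in $V$.

\emph{The flow $x''(W)$.} To obtain (a), we must saturate the nodes outside $Z$, where the hubs have the reduced capacities
\[
c-b-g=(g-1)b+1\ \textrm{ in }U,\qquad b-\rho-g=2g^2-1\ \textrm{ in }V.
\]
These are the net capacities of a hub together with its kit.

The nodes outside $Z$, together with the kits, make up $t-4g$ plain, $t$ light and $t$ heavy blocks. We reverse the exchange $2g$ times. This releases $k$ light and $k$ heavy customers and requires $2k$ plain ones. We settle the difference by \emph{modifying} $k/2$ of the remaining light blocks and $k/2$ of the remaining heavy blocks, replacing two plain customers in each by a light and a heavy one. The result is a partition into $3t-6g$ balanced groups.

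Nodes of equal capacity are interchangeable, so we may choose the group of each hub and put its kit in the same group, as long as the group has enough nodes of each capacity. Each star of $W$ is placed in its own modified block as follows.
\begin{itemize}
\item A star centered in $V$ goes to a modified heavy block. Each leaf serves $g-1$ plain customers and sends one unit to the center. Counting hubs and kits, this uses $D+1$ suppliers, one light customer, $D$ heavy ones and $g+D(g-1)\le g^2-g-3$ plain ones.
\item A star centered in $U$ goes to a modified light block. Each leaf receives $2g^2-g-2$ units from the center, and $\rho$ units from a further supplier that also serves $g$ plain customers. Counting hubs and kits, this uses $2D+1=g-1$ suppliers, $D$ light customers, one heavy one and $2Dg\le g^2-g-2$ plain ones.
\end{itemize}
In both cases the block has enough nodes, and the center keeps a positive residual capacity. Each other hub of $U$ goes to its own unmodified heavy block, and each other hub of $V$ to its own unmodified light block. There are $t-2g-k/2\ge\nu$ blocks of each of these kinds.

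Remove the kits. In every group, the nodes that are not yet saturated are balanced with respect to their residual capacities, and include at most one hub. We complete the flow with a basic solution on them. Each node saturated earlier accounts for one arc, the one leading from it towards the center of its star. Hence every group uses fewer arcs than it has nodes outside $Z$, which proves (c).
\end{proof}

\begin{prp}\label{lower}
Let $X$ and $Y$ be sets of proper outcomes, each of probability at least $1/2$. Suppose that there are flows $x'(R)$, $R\in X$, and $x''(W)$, $W\in Y$, as in Proposition~\ref{flows} that use only arcs of cost $q_0$. Then every proof for $\ip$ or $\iplog$ that excludes $\gamma:=q_0(L-3t-2g)$ has size at least $2^{L^{1/30}}$.
\end{prp}
\begin{proof}
A proof for $\ip$ is also one for $\iplog$, so we consider the latter. Let $y'(R)$ be the indicator vector of the arcs outside $R$ on which $x'(R)$ is positive, and let $y''(W)$ be that of the support of $x''(W)$. Let $\zeta'(R)$ and $\zeta''(W)$ be the binary digits of the two flows. Set $\xi':=(x',y',\zeta')$ and $\xi'':=(x'',y'',\zeta'')$, and consider $(x,y,\zeta)=\xi'(R)+\xi''(W)$.

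By (b) and (c), the vectors $y'$ and $y''$ have disjoint supports, so $y$ is binary, $y\le x$ and $q^\top y\le\gamma$. The two flows overlap only on $R\cap W$. There the first is the power of two $g$, while the second is $1$ or $2g(g-1)+(g-2)$, whose digit of weight $g$ is zero. So $\zeta$ is binary. By (a) and nonnegativity, $x_{ij}\le a_{ij}$ on all arcs. The only constraints that can fail are therefore $x_{ij}\le a_{ij}y_{ij}$ and $\zeta_{ijr}\le y_{ij}$ on $R\setminus W$. In other words,
\begin{equation}\label{inSF}
R\cap F\subseteq W\quad\Longrightarrow\quad\xi'(R)+\xi''(W)\in S_F.
\end{equation}

Take a proof of size $S$. Form the system consisting of the LP relaxation, all local cuts of the proof, and $q^\top y\le\gamma$. As in \cite{SP}, we replace the remaining cuts by branching. Scale a split cut to $f^\top\xi\le f_0$ with integral data and branch on it. The side $f^\top\xi\ge f_0+1$ is closed, with two infeasible leaves, by the disjunction that produced the cut. We obtain a branching tree for the system with at most $2S$ leaves, all infeasible.

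Since $L^{5/4}=O(g^{11.25})\le\kappa$, (\ref{inSF}) shows that the violation sets of the system satisfy the hypothesis of Proposition~\ref{long}. Proposition~\ref{interpolation} then gives $(d+1)(2S)^\omega>2^w$. Both $d$ and $r$ are polynomial in $g$, so $\omega=O(\log g)$ and $\log_2 S=\Omega(g^{0.32}/\log g)$. This exceeds $L^{1/30}=O(g^{0.3})$.
\end{proof}

For unit costs, the hypothesis holds with $H$ complete and with $X$ and $Y$ the sets of all proper outcomes.

\section{Extended Formulations}\label{formulations}

The preceding argument does not apply to $\ipz$, because the unary encoding of a sum is not the sum of the encodings. We now use the fact that every function of $x_{ij}$ is linear in $z$.

Consider any instance with capacities at most $B$. Give supplier $i$ the value $c_i$ and customer $j$ the value $-d_j$. A weight function $\pi:\{\pm1,\ldots,\pm B\}\to[0,1]$ is \emph{admissible} if every nonempty multiset with sum zero has total weight at least $1$. It is \emph{symmetric} if $\pi(l)+\pi(-l)=1$ for all $l$. These notions are modeled on the minimal valid functions of Gomory and Johnson \cite{GJ}. For admissible $\pi$, consider
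\begin{eqnarray}
\label{cutsup} \pi(c_i)+\sum_{j}\sum_{l\ge1}\pi(-l)\,z_{ijl}\ge1 && i\in N\\
\label{cutdem} \pi(-d_j)+\sum_{i}\sum_{l\ge1}\pi(l)\,z_{ijl}\ge1 && j\in M.
\end{eqnarray}
Each inequality is valid for the single-node relaxation at its node, since at an integer point its left-hand side is the weight of a nonempty multiset with sum zero. If $\pi$ is also symmetric, adding the $L$ inequalities and using (\ref{unary}) gives
\begin{equation}\label{bound}
\sum_{i,j}y_{ij}\ge L-\Pi,\qquad\textrm{where }\ \Pi:=\sum_i\pi(c_i)+\sum_j\pi(-d_j).
\end{equation}

\begin{prp}\label{exact}
For $G_g$ there is a symmetric admissible $\pi$ with $\Pi=3t$. Moreover, $\ipz$ has a branching tree of size $L^{O(1)}$ in which the LP at every leaf is infeasible or implies (\ref{bound}).
\end{prp}
\begin{proof}
Since $\rho\equiv1\pmod g$ and $b=2g\rho$, every integer $l\ne0$ can be written as
\[
l=I(l)\rho+J(l)g+Q(l)b
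\]
with integer coefficients such that $-\rho<J(l)\le\rho$, and $1\le I(l)\le g$ if $l>0$, while $0\le I(l)\le g-1$ if $l<0$. Define
\[
\pi(l):=\frac{I(l)}{2g}+\frac{|J(l)|}{2\rho}.
\]
For integers $I\ge1$, $J$ and $Q$, we claim that
\begin{equation}\label{key}
I\rho+Jg+Qb=0\quad\Longrightarrow\quad\frac I{2g}+\frac{|J|}{2\rho}\ge1.
\end{equation}
Indeed, $g$ divides $I$. If $I\ge2g$ we are done, and if $I=g$ then $J$ is an odd multiple of $\rho$.

A nonempty multiset with sum zero has a positive element. Applying (\ref{key}) to the sums of its coefficients shows that $\pi$ is admissible. Next, $I(l)+I(-l)$ is a multiple of $g$ between $1$ and $2g-1$, so it equals $g$. Hence $J(l)+J(-l)=\pm\rho$. Both terms have absolute value at most $\rho$, so $|J(l)|+|J(-l)|=\rho$ and $\pi$ is symmetric. Finally, $\pi(c)=1/(2g)$, $\pi(-b)=0$ and $\pi(-b\pm g)=1/(2\rho)$. Every block has weight $1$, and $\Pi=3t$.

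To construct the tree, let $\phi$ be the left-hand side of one of (\ref{cutsup})--(\ref{cutdem}). Let $\bar I,\bar J,\bar Q$ be the affine forms obtained from $\phi$ by replacing $\pi$ with $I,J,Q$. They have integer coefficients and are bounded by $L^{O(1)}$ on the LP relaxation. The LP relaxation also implies
\[
\bar I>0,\qquad\bar I\rho+\bar Jg+\bar Qb=0,\qquad\phi\ge\frac{\bar I}{2g}+\frac{|\bar J|}{2\rho}.
\]
The form $b\phi$ has integer coefficients, so we may branch on $b\phi\le b-1$ or $b\phi\ge b$. On the first side, enumerate by branching all integer values of $(\bar I,\bar J,\bar Q)$. By (\ref{key}), the resulting $L^{O(1)}$ leaves are infeasible. On the second side, proceed to the next inequality. After $L$ steps the only open leaf satisfies (\ref{cutsup})--(\ref{cutdem}).
\end{proof}

The strength of these inequalities does not depend on the arithmetic of $G_g$. With unit costs, the problem amounts to partitioning the nodes into as many balanced sets as possible, and is APX-hard \cite{CLL}. Although balanced sets involve many nodes, single-node inequalities attain the bound of the LP that packs them.

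\begin{prp}\label{general}
For every instance with unit costs and capacities at most $B$, there is a symmetric admissible $\pi$ with $L-\Pi>\opt-2B$.
\end{prp}
\begin{proof}
Call a minimal nonempty multiset with sum zero a \emph{pattern}. A pattern has at most $2B$ elements. To see this, order it by taking a positive element whenever the current sum is at most zero, and a negative one otherwise. The nonempty partial sums lie in $(-B,B]$, and are distinct by minimality. Admissibility only has to be checked on patterns, so the admissible functions form a polytope.

Choose an admissible $\pi$ that minimizes $\Pi$ and, subject to this, $\sum_l\pi(l)$. Admissibility gives $\pi(l)+\pi(-l)\ge1$. Suppose that the inequality is strict. Then both terms are positive, and as neither can be decreased, each of $l$ and $-l$ lies in a pattern of weight exactly $1$. Merging these two patterns and removing one copy of $l$ and one of $-l$ leaves a nonempty multiset with sum zero and weight less than $1$. This is impossible, so $\pi$ is symmetric.

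The bounds $\pi\le1$ do not affect the minimum of $\Pi$, since truncation at $1$ preserves the pattern constraints. By LP duality, $\Pi$ is the maximum of $\sum_P\mu_P$ over nonnegative multiplicities of patterns that use each value at most as often as it occurs among the nodes. A basic optimal solution has at most $2B$ positive entries. Rounding them down gives more than $\Pi-2B$ disjoint balanced sets. The remaining nodes are balanced too. Taking a basic flow in each set, we get $\opt<L-\Pi+2B$.
\end{proof}

\section{Random Instances}\label{random}

Call an arc \emph{cheap} if it costs $q_0$, and let $\lambda>0$ be the probability of this event. Consider $s$ suppliers and $s$ customers. By Hall's theorem, the probability that the cheap arcs contain no perfect matching between them is at most
\begin{equation}\label{hall}
\sum_{j=1}^s\binom sj\binom s{j-1}(1-\lambda)^{j(s-j+1)}\le\exp(-\Omega(s)).
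\end{equation}
Suppose that a flow contains $s$ node-disjoint copies of one forest, with the same flow values in each copy. The copies of an arc form a perfect matching between two sets of $s$ nodes. We can \emph{reroute} their flow along any other perfect matching between these two sets, separately for each arc of the forest. This changes neither the number of arcs used nor the total flow at any node.

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{exact}, the LP relaxation of $\ipz$ with (\ref{cutsup})--(\ref{cutdem}) has value at least $q_0(L-3t)$. Choosing the same basic solution in all blocks of the same kind gives a flow on at most $L-3t$ arcs, made of $t$ copies of each of three forests. By (\ref{hall}), it can be rerouted onto cheap arcs with probability $1-o(1)$. In that case $\opt=q_0(L-3t)$, and (i) follows from Proposition~\ref{exact}.

For (ii), first reveal the costs on $U\times V$, and let $H$ consist of the cheap arcs. By the Chernoff bound, $H$ has minimum degree at least $\lambda\nu/2$ with probability $1-o(1)$. Fix such an $H$, and define $R$ and $W$ as in Section~\ref{stars}. Their arcs are cheap.

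In the proof of Proposition~\ref{flows}, use the same basic solution in all groups of the same kind. Apart from the arcs of $R$, the flow $x'(R)$ then consists of disjoint copies of six forests, which correspond to the covered and uncovered hubs of each side and to the two kinds of blocks. The flow $x''(W)$ consists of disjoint copies of seven forests: two for the groups with a star, two for those with one hub, and three for those with none. Each of these forests has at least $g$ copies.

We keep the arcs of $R$ and $W$ and reroute all others. This preserves (a)--(c) and involves no arc of $U\times V$, so the relevant costs are independent of $H$. By (\ref{hall}), for each fixed proper outcome, rerouting onto cheap arcs fails with probability at most $L\exp(-\Omega(g))=o(1)$. Let $X$ and $Y$ be the sets of proper outcomes for which it succeeds. The complement of each has expected probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ over the costs, both $X$ and $Y$ have probability at least $1/2$. Proposition~\ref{lower} now gives (ii).
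\end{proof}

The hardest instances in \cite{AV} have total demand equal to total supply, random capacities in $\{1,\ldots,B\}$, and independent uniform costs. Our last result applies to that generator as it stands.

\begin{prp}\label{generator}
Fix $B$ and a finitely supported distribution on the positive integers. Take any capacities at most $B$, and draw the fixed costs independently from this distribution. With probability tending to $1$ as $L\to\infty$, one single-node inequality per node brings the LP bound of $\ipz$ within $O(\log L)$ of $\opt$. The relative gap is then $O(\log L/L)$.
\end{prp}
\begin{proof}
Take $\pi$ and $\mu$ from the proof of Proposition~\ref{general}. By (\ref{bound}), the LP bound is at least $q_0(L-\Pi)$. The solution $\mu$ uses every value fully. Otherwise, by balance, both a positive and a negative value would have slack, and we could add a small multiple of a pattern made of these two values. Rounding down therefore leaves at most $4B^2$ nodes uncovered.

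The resulting flow has fewer than $L-\Pi+2B$ arcs. By (\ref{hall}), with probability $1-o(1)$ we can reroute onto cheap arcs the copies of all patterns with $\lfloor\mu_P\rfloor\ge\log L$. The other patterns and the uncovered nodes use $O(\log L)$ arcs, each of bounded cost. Hence $\opt\le q_0(L-\Pi)+O(\log L)$. Finally, $\opt\ge L/2$ because every node needs an arc.
\end{proof}

These results are asymptotic, and we have not optimized the exponent $1/30$. They concern the proofs that exist, not those that a particular solver finds. The lower bound uses the capacities of $G_g$, which grow with $L$, and the gap it protects is a vanishing fraction of $\opt$. We do not know whether $\ip$ remains exponentially hard for unit costs and bounded capacities.

\begin{thebibliography}{99}

\bibitem{AV} G.~Angulo and M.~Van Vyve, \emph{Fixed-charge transportation problems on trees}, Oper. Res. Lett. \textbf{45} (2017); arXiv:1511.08179.

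\bibitem{ACD} M.~Aprile, M.~Conforti, and M.~Di Summa, \emph{Binary extended formulations and sequential convexification}, arXiv:2106.00354.

\bibitem{SP} P.~Beame, N.~Fleming, R.~Impagliazzo, A.~Kolokolova, D.~Pankratov, T.~Pitassi, and R.~Robere, \emph{Stabbing planes}, Proc. ITCS, 2018.

\bibitem{BDG} M.~Bodur, S.~Dash, and O.~G\"unl\"uk, \emph{Cutting planes from extended LP formulations}, Math. Program. \textbf{161} (2017).

\bibitem{BM} P.~Bonami and F.~Margot, \emph{Cut generation through binarization}, Math. Program. \textbf{154} (2015).

\bibitem{CGRSS} B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, and D.~Sokolov, \emph{Monotone circuit complexity of matching}, arXiv:2507.16105.

\bibitem{CLL} Y.~Chen, S.~Li, and Z.~Liang, \emph{Complexity and approximation algorithms for fixed charge transportation problems}, arXiv:2504.18037.

\bibitem{Dash} S.~Dash, \emph{On the complexity of cutting-plane proofs using split cuts}, Oper. Res. Lett. \textbf{38} (2010).

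\bibitem{DGH} S.~Dash, O.~G\"unl\"uk, and R.~Hildebrand, \emph{Binary extended formulations}, arXiv:1801.01208.

\bibitem{GGKS} A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov, \emph{Monotone circuit lower bounds from resolution}, Theory Comput. \textbf{16} (2020).

\bibitem{GP} M.~Gl\"aser and M.~E.~Pfetsch, \emph{Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation}, arXiv:2308.04320.

\bibitem{GJ} R.~E.~Gomory and E.~L.~Johnson, \emph{Some continuous functions related to corner polyhedra}, Math. Program. \textbf{3} (1972).

\bibitem{GKRS} M.~G\"o\"os, P.~Kamath, R.~Robere, and D.~Sokolov, \emph{Adventures in monotone complexity and TFNP}, Proc. ITCS, 2019.

\bibitem{JLR} S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski, \emph{Random graphs}, Wiley, 2000.

\bibitem{MR} A.~Mingozzi and R.~Roberti, \emph{An exact algorithm for the fixed charge transportation problem based on matching source and sink patterns}, Transp. Sci. \textbf{52} (2018).

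\bibitem{OM} J.~H.~Owen and S.~Mehrotra, \emph{On the value of binary expansions for general mixed-integer linear programs}, Oper. Res. \textbf{50} (2002).

\bibitem{Pud} P.~Pudl\'ak, \emph{Lower bounds for resolution and cutting plane proofs and monotone computations}, J. Symbolic Logic \textbf{62} (1997).

\bibitem{Raz} A.~A.~Razborov, \emph{Lower bounds on the monotone complexity of some Boolean functions}, Dokl. Akad. Nauk SSSR \textbf{281} (1985).

\bibitem{RBM} R.~Roberti, E.~Bartolini, and A.~Mingozzi, \emph{The fixed charge transportation problem: an exact algorithm based on a new integer programming formulation}, Management Sci. \textbf{61} (2015).

\bibitem{Ros} B.~Rossman, \emph{The monotone complexity of $k$-clique on random graphs}, SIAM J. Comput. \textbf{43} (2014).

\end{thebibliography}

\end{document}
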